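\documentclass[prl,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator\tr{Tr}
\DeclareMathOperator\rad{rad}
\def\id{\mathbb{I}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\stab{\operatorname{STAB}}

\begin{document}

\title{Stabilizer compression is polynomially optimal for Pauli shadow tomography\\ given $\eta n$ extra memory qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Clifford measurements are optimal for memoryless shadow tomography of Pauli observables whose frustration graph is $\hbar$-perfect. We ask how much general quantum operations can gain on an arbitrary graph, with or without quantum memory. Suppose that some adaptive protocol with $k$ memory qubits estimates $v$ given Pauli observables on $n$ qubits to accuracy $1/3$ from $N$ copies. We prove that, for every $\eta\in(0,1]$, a protocol that stores only the logical qubits of stabilizer codes reaches accuracy $\epsilon$ with at most $k+\eta n$ memory qubits and $(3N)^{O(1/\eta^4)}\epsilon^{-4}\log^3v$ copies. It is entirely Clifford if only absolute values are required. Up to these overheads, the tradeoff between samples and memory is therefore given by fractional covers of the frustration graph with induced subgraphs of low binary rank. For memoryless measurements on blocks of at most $m$ qubits, with optimal sample complexity parameter $\delta_\tau$, we show that local Clifford measurements attain $\delta_\tau^{O(\log 2m)}$ for any number of blocks. Whether this logarithm can be removed remains open. The proofs rest on an inverse theorem over $\F_2^d$ that we derive from the polynomial Freiman--Ruzsa theorem. They establish the existence of the strategies and give no efficient way to find them.
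\end{abstract}

\maketitle

{\it Introduction.---}
Shadow tomography asks for many expectation values of an unknown state from few copies~\cite{Aaronson}. For Pauli observables $\mathcal S=\{S_1,\ldots,S_v\}$ on $n$ qubits, its cost depends strongly on the hardware. A device that can store a whole copy needs only $O(\log v)$ copies at constant accuracy~\cite{HKP,CGY,KGKB}. A device without quantum memory may need exponentially many~\cite{CCHL}. Between these extremes one would like to know how much memory a given set $\mathcal S$ requires, and whether the best use of that memory involves anything beyond stabilizer codes.

Without memory, the cost is $1/(\delta\epsilon^2)$ up to a factor $\log v$. Restricting to Clifford measurements replaces $1/\delta$ by the fractional chromatic number $\chi_f(G)$ of the frustration graph $G$~\cite{CGY}. Xu \emph{et al.}~\cite{Source} express $\delta$ through the beta number of $G$~\cite{XSW,Perfect} and extend the framework to block-local measurements. They show that Clifford measurements are optimal on $\hbar$-perfect graphs and on blocks of at most two qubits.

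For other graphs, the question is tied to the strings whose expectation in some state has magnitude at least $\theta$. King \emph{et al.}~\cite{KGKB} color these strings with $n^{O(1/\theta^2)}$ colors and conjectured that $\chi_f=O(\theta^{-2})$. This has been reported to hold for product states~\cite{LAIF}. Stempin, Llorens and Huber~\cite{SLH} disproved it in general and asked whether some other power of $1/\theta$ suffices. With limited memory, tradeoffs have been obtained for the set of all strings~\cite{CCHL,CGY} and for strings of fixed weight~\cite{TaoShen,LowWeight}.

Here we treat every set $\mathcal S$ and every memory size. We show that any protocol can be replaced by one that measures the syndrome of a stabilizer code and stores the logical qubits. If the memory may grow by an arbitrarily small fixed fraction of $n$, the number of copies grows only polynomially, apart from logarithmic factors in $v$. The exponent does not depend on $n$, $k$ or $\mathcal S$. Lower bounds against all adaptive protocols thereby reduce to a covering problem on $G$. For Clifford measurements with no memory at all, we obtain the exponent $O(\log n)$, which falls short of answering the question of Ref.~\cite{SLH}.

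\subsection*{Sample complexity with limited memory}

{\it Protocols.---}
We use the model of Ref.~\cite{CCHL}. A protocol with $k$ memory qubits receives the copies one at a time. It applies an arbitrary instrument, with finitely many outcomes, to the fresh copy and the memory. It then keeps $k$ qubits and the classical outcome. Each instrument may depend on all earlier outcomes, and the memory need never be reset. Classical storage and temporary workspace are free.

Throughout, logarithms are binary, and $C$ denotes an absolute constant whose value may differ between statements.

{\it Low-rank covers.---}
The frustration graph $G$ joins $i$ and $j$ when $S_i$ and $S_j$ anticommute. Call a vertex set $U$ \emph{$\ell$-compressible} if the adjacency matrix of $G[U]$ has rank at most $2\ell$ over $\F_2$. For $\ell\le n$, this means that one Clifford unitary brings every $S_i$ with $i\in U$ to the form $\pm\bar S_i\otimes Z_i$, where $\bar S_i$ acts on $\ell$ qubits and $Z_i$ is diagonal. Define
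\begin{equation}
\chi_f^{(\ell)}(G)=\min\Big\{\sum_U t_U:\ t_U\ge0,\ \sum_{U\ni i}t_U\ge1\ \forall i\Big\},
\end{equation}
where $U$ ranges over the $\ell$-compressible sets. The $0$-compressible sets are the independent sets, so $\chi_f^{(0)}=\chi_f$. For the set of all nonidentity strings and $\ell\le n$, one finds $\chi_f^{(\ell)}=(4^n-1)/(2^{n+\ell}-1)\approx2^{n-\ell}$.

\begin{theorem}\label{thm:main}
Let $\mathcal S$ consist of $v\ge2$ nonidentity Pauli strings on $n$ qubits, and let $0\le k\le n$.

(a) Suppose that a protocol with $k$ memory qubits and $N$ copies estimates all $|\langle S_i\rangle_\rho|$ within $1/3$, with probability at least $2/3$ for every $\rho$. Then, for every integer $1\le s\le n$,
\begin{equation}\label{eq:main}
\chi_f^{(k+s-1)}(G)\le(3N)^{C[\log(2n/s)+(k/s)^4]}.
\end{equation}
In particular, for every $\eta\in(0,1]$,
\begin{equation}\label{eq:poly}
\chi_f^{(k+\lfloor\eta n\rfloor)}(G)\le(3N)^{2C/\eta^4}.
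\end{equation}

(b) Let $0<\epsilon<1$. With $\ell$ memory qubits, Clifford gates and computational-basis measurements, $O(\chi_f^{(\ell)}(G)\epsilon^{-4}\log^2v)$ copies suffice to estimate all $|\langle S_i\rangle_\rho|$ within $\epsilon$ with probability $2/3$. If general measurements of the compressed copies are allowed, the signed values cost at most a further factor $O(\log v)$.
\end{theorem}

Part (a) is the main result. Part (b) follows by applying known two-copy protocols to the compressed copies. Both are proved in Supplemental Material (SM) Sec.~\ref{sec:D}.

\subsection*{From states to stabilizer codes}

{\it Covering the strings seen by a state.---}
Label Pauli strings as $P_x$ with $x\in\F_2^{2n}$, and let $\perp$ refer to the symplectic form. For a subspace $V$, put
\begin{equation}
\rad V=V\cap V^\perp,\qquad q(V)=\tfrac12\dim(V/\rad V).
\end{equation}
The strings in $V$ form a $q(V)$-compressible set. For a state $\sigma$ of the $n$ qubits and a finite-dimensional ancilla, let
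\begin{equation}
F_x(\sigma)=\big\|\sqrt\sigma\,(P_x\otimes\id)\sqrt\sigma\big\|_1 .
\end{equation}
This is the fidelity between $\sigma$ and its conjugate by $P_x$. For a pure state it equals $|\langle P_x\rangle|$. A successful protocol with $k$ memory qubits supplies states of rank at most $2^k$ for which these fidelities are of order $1/N$ or larger. The next theorem turns such states into codes.

\begin{theorem}\label{thm:cover}
Let $\sigma$ have rank at most $2^k$, let $0<\theta\le1/2$, and let $1\le s\le n$ be an integer. There is a random subspace $V$, always satisfying $q(V)\le k+s-1$, such that
\begin{equation}
\Pr[x\in V]\ge\theta^{\,C[\log(2n/s)+(k/s)^4]}
\end{equation}
for every $x$ with $F_x(\sigma)\ge\theta$.
\end{theorem}

{\it An inverse theorem.---}
We prove Theorem~\ref{thm:cover} in SM Sec.~\ref{sec:C} by iterating a statement about functions on $\F_2^d$. A function is called positive definite if its Fourier coefficients are nonnegative.

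\begin{theorem}\label{thm:inverse}
Let $g:\F_2^d\to[0,1]$ be positive definite, with $g(0)=1$ and $\sum_xg(x)\le2^h$. Let $\mu$ be a probability distribution with $\E_\mu g\ge\theta$, where $0<\theta\le1/2$. For every $\eta\in(0,1]$ there is a subspace $V$ with
\begin{equation}
\dim V\le\max\{1,h+\eta d\},\qquad \mu(V)\ge\theta^{C/\eta^4}.
\end{equation}
\end{theorem}

A basic example is $g(x)=|A\cap(A+x)|/|A|$ with $h=\log|A|$. Shkredov and Yekhanin~\cite{SY} showed that all shifts with $g(x)\ge\theta$ lie in a space of dimension $O(h/\theta)$. Theorem~\ref{thm:inverse} keeps only a polynomial fraction of these shifts, but its dimension bound is independent of $\theta$. This is essential for us, because $h\ge d/2$ in our application.

The one deep external input is the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao~\cite{GGMT}. It was applied to Pauli spectra in work on tolerant stabilizer testing~\cite{ABD,BDH,MT}, where there are $\mathrm{poly}(\theta)2^n$ large expectation values and they are weighted uniformly. A set of target observables can be far smaller and need not have small doubling. The direct use of Ref.~\cite{GGMT} then controls entropies only up to a small multiple of $d$, whereas a single observable carries only about $\log(1/\theta)$ bits of relevant information. We bridge the two scales with a decoupling lemma, which halves that information while multiplying the entropy by a constant. The details are in SM Secs.~\ref{sec:A} and~\ref{sec:B}.

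\subsection*{Block local measurements}

The generalized beta numbers of Ref.~\cite{Perfect} replace squared expectation values by $p$-th powers. They were shown there to approach the weighted independence number $\alpha(G,w)$ as $p\to\infty$. We find that the limit is already attained at logarithmic order.

\begin{theorem}\label{thm:beta}
For every list of Pauli strings on $n$ qubits, all weights $w_i\ge0$ and every $p\ge C\log(2n)$,
\begin{equation}
\max_\rho\sum\nolimits_iw_i|\langle S_i\rangle_\rho|^p=\alpha(G,w).
\end{equation}
Thus $(|\langle S_i\rangle_\rho|^p)_i$ lies in the stable set polytope $\stab(G)$ for every state $\rho$.
\end{theorem}

In particular, the strings with $|\langle P\rangle_\rho|\ge\theta$ have $\chi_f\le\theta^{-C\log(2n)}$. The examples of Ref.~\cite{SLH} show that the exponent must exceed $2.07$ in general.

Since Theorem~\ref{thm:beta} has no prefactor, it can be multiplied over blocks. For a partition $\tau$ of the qubits, the memoryless sample complexity parameter is~\cite{Source}
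\begin{equation}
\delta_\tau=\min_w\max_\rho\sum\nolimits_iw_i\langle S_i\rangle_\rho^2,
\end{equation}
where $w$ is a probability vector and $\rho$ is a product state across $\tau$. A single block gives $\delta$. Local Clifford measurements attain $1/\chi_f(G^{(\tau)})$, where $G^{(\tau)}$ is the union of the frustration graphs of the blocks.

\begin{corollary}\label{cor:block}
If every block of $\tau$ has at most $m$ qubits, then
\begin{equation}
\delta_\tau^{\,C\log(2m)}\le1/\chi_f(G^{(\tau)})\le\delta_\tau .
\end{equation}
\end{corollary}

Both statements are proved in SM Sec.~\ref{sec:E}.

\subsection*{Measurement strategies}

The strategy behind Theorem~\ref{thm:main}(b) has three steps.
\begin{enumerate}
\item Round an optimal fractional cover to a cover of $G$ by $O(\chi_f^{(\ell)}\log v)$ sets that are $\ell$-compressible.
\item For each set, apply its Clifford unitary to a copy, measure $n-\ell$ qubits, and store the other $\ell$.
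\item Compress a second copy in the same way, and measure the two $\ell$-qubit registers in the Bell basis.
\end{enumerate}

The same codes give a polynomial statement without memory. They confine all non-Clifford operations to a small part of the system.

\begin{corollary}\label{cor:magic}
For every $\eta\in(0,1]$ and $v\ge2$, there is a memoryless strategy that estimates all $\langle S_i\rangle_\rho$ within $\epsilon$, with probability $2/3$, from $O((4/\delta)^{C\log(2/\eta)}\epsilon^{-2}\log v)$ copies. Each round consists of a random Clifford unitary, a general measurement on $\lfloor\eta n\rfloor$ qubits, and a computational-basis measurement on the others.
\end{corollary}

{\it Conclusion and outlook.---}
Low-rank covers of the frustration graph describe the tradeoff between samples and memory for every set of Pauli observables. At constant accuracy, the description holds up to $\eta n$ memory qubits, a polynomial of degree $O(\eta^{-4})$ in the number of copies, and logarithmic factors in $v$. Within these margins, persistent memory and general instruments give no advantage over stabilizer compression of pairs of copies.

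The main question left open is whether Theorem~\ref{thm:beta} holds for an absolute constant $p$, which would answer Question~8 of Ref.~\cite{SLH}. Our proof loses a fixed power of $\theta$ each time it shrinks the number of logical qubits by a constant factor. Our constants are also far too large for practical use. Finally, polynomial-time protocols exist when a whole copy can be stored~\cite{Li}. It would be useful to identify physical families of observables for which good low-rank covers can be found efficiently as well.

\onecolumngrid
\setcounter{secnumdepth}{4}
\renewcommand\thesection{\Alph{section}}
\section*{Supplemental Material}

Section~\ref{sec:A} proves an entropic inverse theorem, and Sec.~\ref{sec:B} deduces Theorem~\ref{thm:inverse} from it. These two sections are classical. Section~\ref{sec:C} proves Theorem~\ref{thm:cover}, and Sec.~\ref{sec:D} proves Theorem~\ref{thm:main}. Section~\ref{sec:E} contains the results for memoryless measurements.

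\section{An entropic inverse theorem}\label{sec:A}

Random variables take finitely many values, except in one compactness argument. We write $H$ for entropy, $I$ for mutual information and $D$ for relative entropy.

Let $X,Y$ take values in $\F_2^d$, and let $W$ be side information. We call $(X,Y,W)$ \emph{symmetric} if it has the same law as $(X,Y+X,W)$. A symmetric pair is the case of constant $W$. For a symmetric pair, the law of $Y$ given $X=x$ is invariant under the shift by $x$. Hence
\begin{equation}\label{eq:onebit}
\Pr[X\ne0]\le H(Y|X)\le H(Y).
\end{equation}

\begin{theorem}\label{thm:entropic}
Let $(X,Y)$ be a symmetric pair in $\F_2^d$, and let $\eta\in(0,1]$. There is a random subspace $V$, jointly distributed with $X$, such that $X\in V$ almost surely and
\begin{equation}
\E\dim V\le H(Y)+\eta d,\qquad I(X;V)\le C\eta^{-2}I(X;Y).
\end{equation}
\end{theorem}

If $I(X;Y)=0$, the span of the support of $X$ is such a subspace. We reduce to this case by repeatedly revealing information about $X$ and replacing $Y$.

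\subsection{Entropy tools}

We use four elementary facts.

(E1) If $A_1,\ldots,A_t$ are independent given $(X,W)$, then $I(X;A_1,\ldots,A_t|W)\le\sum_iI(X;A_i|W)$.

(E2) For arbitrary $Z,A,A'$ in $\F_2^d$,
\begin{equation}
H(Z+A+A')+H(Z,A,A')\le H(Z+A,A')+H(Z+A',A).
\end{equation}
This is submodularity. Each pair on the right determines $Z+A+A'$, and together they determine $(Z,A,A')$.

(E3) Let $\kappa=\sum_tH(X_t)-H(X_1,\ldots,X_T)$ be the total correlation of a tuple, and let $\Sigma$ be the sum of its entries. The sum $\Sigma_J$ over any fixed set $J$ of positions satisfies
\begin{equation}
H(\Sigma_J)\le H(\Sigma_J|X_{J^c})+I(X_J;X_{J^c})\le H(\Sigma)+\kappa .
\end{equation}

(E4) Given any $(X,R,W)$, put $Y=R+\xi X$ with an independent fair bit $\xi$. Then $(X,Y,W)$ is symmetric, and
\begin{align}
I(X;Y|W)&\le\tfrac12\big[I(X;R|W)+I(X;R+X|W)\big],\\
H(Y|W)&\le\tfrac12\big[H(R|W)+H(R+X|W)\big]+\Pr[X\ne0].
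\end{align}
The first bound follows by revealing $\xi$. The second uses $I(\xi;Y|W)\le I(\xi;Y,R,X|W)=\Pr[X\neq0]$.

We also need the entropic polynomial Freiman--Ruzsa theorem~\cite[Thm.~1.8]{GGMT}. For independent $Y,Y'$, let $\mathrm d[Y;Y']=H(Y+Y')-H(Y)/2-H(Y')/2$. The theorem states that for any $Y_1,Y_2$ in $\F_2^d$ there is a subspace $U$, with uniform variable $Y_U$, such that
\begin{equation}
\mathrm d[Y_1;Y_U]+\mathrm d[Y_2;Y_U]\le11\,\mathrm d[Y_1;Y_2].
\end{equation}
Take $Y_1,Y_2$ to be independent copies of $Y$, and put $\Delta=H(Y_1+Y_2)-H(Y)$. The inequality then reads $2H(Y\bmod U)+\dim U-H(Y)\le11\Delta$. Since $H(Y)\le H(Y\bmod U)+\dim U$, we obtain
\begin{equation}\label{eq:pfr}
H(Y\bmod U)\le11\Delta,\qquad \dim U\le H(Y)+11\Delta .
\end{equation}

\subsection{Decoupling}

\begin{lemma}\label{lem:decouple}
There is an absolute constant $C_1$ with the following property. For every symmetric pair with $a=I(X;Y)$ and $b=H(Y)$, there is a symmetric triple $(X,Y',W)$, with the same law of $X$, such that
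\begin{equation}
I(X;Y'|W)\le a/2,\qquad I(X;W)\le C_1a,\qquad H(Y'|W)\le C_1b .
\end{equation}
\end{lemma}

Step~2 of the proof uses the conditioning argument familiar from correlation rounding and information-theoretic de Finetti theorems~\cite{RT,BH}. Step~3 is a version of the Kaimanovich--Vershik inequality~\cite{KV} for dependent summands.

\begin{proof}
We may assume $0<a\le b$. Set
\begin{equation}
P=20,\qquad Q=2^{P^2},\qquad L=\lceil b/a\rceil,\qquad T=2PQL .
\end{equation}
Note that $b\le La\le2b$.

\emph{Step 1: a long tuple with a sum of small entropy.}
Draw $Y_0$ from the law of $Y$. For $t=1,\ldots,T$, draw $X_t$ from the law of $X$ given $Y=Y_{t-1}$, and put $Y_t=Y_{t-1}+X_t$. By symmetry, every $Y_t$ has the law of $Y$, so every $X_t$ has the law of $X$. The sum of the $X_t$ is $Y_0+Y_T$ and has entropy at most $2b$. Moreover $H(X_1,\ldots,X_T)\ge T\,H(X|Y)$, so the total correlation is at most $Ta$.

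Permute the $X_t$ uniformly at random, and keep the same names. The tuple is now exchangeable, and both bounds still hold. By (E3), the sum over any fixed set of positions has entropy at most
\begin{equation}
\Phi:=2b+Ta\le3PQLa\le6PQb .
\end{equation}
The numbers $e_t=H(X_{t+1}|X_1,\ldots,X_t)$ are nonincreasing, and $\sum_{t<T}(e_0-e_t)\le Ta$. Therefore $e_0-e_{T/2}\le2a$.

\emph{Step 2: conditioning at two scales.}
Divide the first half of the tuple into $P$ windows, each made of $Q$ blocks of length $L$. Choose $i\in\{0,\ldots,P-1\}$ and $j\in\{0,\ldots,Q-1\}$ uniformly and independently of the tuple. Put $t_0=iQL$ and $t_1=t_0+jL$, and define
\begin{align}
W_1&=(i,j,X_1,\ldots,X_{t_0}), & W_2&=(i,j,X_1,\ldots,X_{t_1}),\nonumber\\
Z&=X_{t_0+1}+\cdots+X_{t_1}, & B&=(X_{t_1+1},\ldots,X_{t_1+L}).
\end{align}
Both $W_1$ and $Z$ are functions of $W_2$. Let $X_*$ be any fixed entry of $B$, let $B_*$ be the other entries, and let $A_1$ be the sum of all entries. Exchangeability and telescoping over $i,j$ give
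\begin{align}
I(X_*;W_2)&=\E[e_0-e_{t_1}]\le2a,\label{eq:s1}\\
I(X_*;B_*|W_2)&\le\E[e_{t_1}-e_{t_1+L}]\le 2a/(PQ),\label{eq:s2}\\
I(B;W_2|W_1)&\le L\,\E[e_{t_0}-e_{t_0+QL}]\le2La/P,\label{eq:s3}\\
H(Z+A_1|W_1)-H(Z|W_1)&\le\Phi/Q.\label{eq:s4}
\end{align}
For Eq.~\eqref{eq:s4}, fix $i$ and sum the entropy differences over $j$. The result is the conditional entropy of the sum of the whole window, which is at most $\Phi$.

\emph{Step 3: independent blocks still have a small sum.}
Given $W_2$, draw $Q$ independent copies of $B$. Let $A_t$ be the sum of all entries of the first $t$ copies, and put
\begin{equation}
f(t)=H(Z+A_t|W_1)-H(Z|W_1).
\end{equation}
Write $A_{2t}=A_t+A_t'$, where $A_t'$ is an independent copy of $A_t$ given $W_2$. Then
\begin{equation}
H(Z,A_t,A_t'|W_1)\ge H(Z|W_1)+2H(A_t|W_2).
\end{equation}
Apply (E2) conditionally on $W_1$, and bound its right side by subadditivity. This gives
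\begin{equation}
f(2t)\le2f(t)+2I(A_t;W_2|W_1)\le2f(t)+4tLa/P,
\end{equation}
where the last step uses (E1) and Eq.~\eqref{eq:s3}. So $f(t)/t$ grows by at most $2La/P$ each time $t$ doubles. After $\log Q=P^2$ doublings, Eq.~\eqref{eq:s4} yields $f(Q)\le\Phi+2PQLa$. Consequently
\begin{equation}\label{eq:null}
H(A_Q|W_2)\le H(Z+A_Q|W_1)\le2\Phi+2PQLa\le8PQLa .
\end{equation}

List the $QL$ entries of the copies in order, and choose a uniform position $u$. From now on, $X$ denotes the entry at position $u$. It has the required law. Let $R$ be the sum of the preceding entries, and put $W_3=(W_2,u)$. Equations~\eqref{eq:s1} and~\eqref{eq:s2} give
\begin{equation}\label{eq:directed}
I(X;W_3)\le2a,\qquad I(X;R|W_3)\le2a/(PQ).
\end{equation}
Since $R$ is a sum of at most $Q$ partial block sums, $H(R|W_3)\le Q\Phi$. Telescoping over $u$ and using Eq.~\eqref{eq:null}, we also get
\begin{equation}\label{eq:K}
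I(X;X+R|W_3)=H(X+R|W_3)-H(R|W_3)+I(X;R|W_3)\le\frac{H(A_Q|W_2)}{QL}+\frac{2a}{PQ}\le9Pa .
\end{equation}

\emph{Step 4: revealing a noisy copy of $X$.}
Let $R_l$ be the sum of $2^l$ copies of $R$ that are independent given $(X,W_3)$. Put $K_l=I(X;X+R_l|W_3)$. These numbers are nonnegative, and $K_0\le9Pa$. Hence there is a least $l<P^2$ with $K_l-K_{l+1}\le9a/P$, and for this index $K_l\le K_0$. By (E1) and Eq.~\eqref{eq:directed}, $I(X;R_l|W_3)\le a/P$.

Let $R_l'$ be an independent copy of $R_l$ given $(X,W_3)$. Put $\Gamma=X+R_l+R_l'$ and $W=(W_3,\Gamma)$. The chain rule and (E1) give
\begin{equation}
K_{l+1}+I(X;R_l|W)=I(X;R_l,X+R_l'|W_3)\le a/P+K_l .
\end{equation}
It follows that
\begin{equation}
I(X;R_l|W)\le10a/P=a/2,\qquad I(X;W)=I(X;W_3)+K_{l+1}\le(2+10P)a .
\end{equation}
We also have $H(R_l|W)\le Q^2\Phi$.

Now $R_l+X=\Gamma+R_l'$, the variable $\Gamma$ is part of $W$, and $R_l,R_l'$ play the same role. So the bounds on $I(X;R_l|W)$ and $H(R_l|W)$ also hold with $R_l+X$ in place of $R_l$. Apply (E4) to $(X,R_l,W)$. The resulting $Y'$ satisfies $I(X;Y'|W)\le a/2$. By Eq.~\eqref{eq:onebit}, it satisfies $H(Y'|W)\le(6PQ^3+1)b$.
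\end{proof}

\subsection{Controlling the entropy}

Lemma~\ref{lem:decouple} multiplies the entropy by $C_1$, so it cannot be iterated as it stands. We first move almost all of the entropy into a subspace, and then apply the lemma in the quotient.

\begin{lemma}\label{lem:round}
There is an absolute constant $C_2$ with the following property. Let $(X,Y,W)$ be symmetric in $\F_2^d$ with $I(X;Y|W)\le a$, and let $r\ge1$ be an integer. There is a symmetric triple $(X,Y^+,W^+)$, with the same law of $X$, such that
\begin{align}
I(X;Y^+|W^+)&\le a/2,\nonumber\\
I(X;W^+)&\le I(X;W)+(r+C_2)a,\nonumber\\
H(Y^+|W^+)&\le H(Y|W)+C_2\big(d/\sqrt r+a\big).
\end{align}
\end{lemma}

Step~1 uses Ar{\i}kan's polar transform~\cite{Arikan}, whose two branches are the sums and fibers of Ref.~\cite{GGMT}. We take the two copies to be independent given $X$, which keeps $I(X;Y|W)$ from growing.

\begin{proof}
Write $h=H(Y|W)$ and $c=I(X;W)$ for the initial values.

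\emph{Step 1: polarization.}
Let $Y_1,Y_2$ be copies of $Y$ that are independent given $(X,W)$. Toss a fair coin, record it in the side information, and pass accordingly to one of
\begin{equation}
(X,\;Y_1+Y_2,\;W),\qquad\big(X,\;Y_1,\;(W,Y_1+Y_2)\big).
\end{equation}
The first triple is symmetric because $Y_1$ may be shifted by $X$. The second is symmetric because both copies may be shifted by $X$. The new value of $I(X;Y|W)$ is $\frac12I(X;Y_1,Y_2|W)\le a$. The value of $I(X;W)$ grows by $\frac12I(X;Y_1+Y_2|W)\le a$.

Repeat this operation. After $t$ steps, consider the law of $Y$ given the realized value of $(X,W)$. Let $H_t\in[0,d]$ be its entropy, and let $H_t+\Delta_t$ be the entropy of the sum of two independent samples from it. Given $(X,W)$, the first branch has $H_{t+1}=H_t+\Delta_t$. On the second branch, $H_{t+1}$ has mean $H_t-\Delta_t$. Therefore
\begin{equation}
\E H_{t+1}=\E H_t,\qquad \E H_{t+1}^2\ge\E H_t^2+\E\Delta_t^2 .
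\end{equation}
So some $t<r$ has $\Delta:=\E\Delta_t\le d/\sqrt r$. Stop at this $t$, and call the triple $(X,Y,W)$ again. It satisfies
\begin{equation}
I(X;Y|W)\le a,\qquad I(X;W)\le c+ra,\qquad H(Y|X,W)\le h .
\end{equation}

\emph{Step 2: a subspace that reveals little about $X$.}
Apply Eq.~\eqref{eq:pfr} for each value of $(X,W)$. This gives a subspace $U=U(X,W)$ with
\begin{equation}
H(Y\bmod U|X,W)\le11\Delta,\qquad \E\dim U\le H(Y|X,W)+11\Delta .
\end{equation}
Let $X'$ be a copy of $X$ that is independent of $X$ given $(Y,W)$, and put $U'=U(X',W)$. The same two bounds hold for $(X',U')$. Since $I(X';X,Y|W)=I(X';Y|W)\le a$, we have
\begin{equation}
I(X;X'|W)\le a,\qquad H(Y|X,X',W)\ge H(Y|X,W)-a .
\end{equation}
The classes of $Y$ modulo $U$ and modulo $U'$ determine its class modulo $U\cap U'$. Hence $H(Y|X,X',W)\le22\Delta+\E\dim(U\cap U')$, and so
\begin{equation}
\E[\dim U-\dim(U\cap U')]\le33\Delta+a .
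\end{equation}

Draw a fresh $\tilde Y$ from the law of $Y$ given $(X,W)$, and put $\tilde W=(W,X')$. The triple $(X,\tilde Y,\tilde W)$ is symmetric. It satisfies $I(X;\tilde W)\le c+(r+1)a$ and $I(X;\tilde Y|\tilde W)\le I(X,X';\tilde Y|W)\le a$. The subspace $U'$ is a function of $\tilde W$, and
\begin{align}
H(\tilde Y\bmod U'|\tilde W)&\le a+H(\tilde Y\bmod U'|X,\tilde W)\nonumber\\
&\le a+H(\tilde Y\bmod U|X,W)+\E[\dim U-\dim(U\cap U')]\le44\Delta+2a .
\end{align}

\emph{Step 3: decoupling in the quotient.}
For each value of $\tilde W$, apply Lemma~\ref{lem:decouple} to the symmetric pair $(X\bmod U',\tilde Y\bmod U')$ in $\F_2^d/U'$. Call the new variables $(Y',W')$. Sample them from their conditional law given $(X\bmod U',\tilde W)$, so that they carry no further information about $X$.

Let $Y^+$ be a uniform element of the coset $Y'$, and put $W^+=(\tilde W,W')$. The resulting triple is symmetric. Averaging the bounds of Lemma~\ref{lem:decouple} gives $I(X;Y^+|W^+)\le a/2$ and $I(X;W^+)\le c+(r+1+C_1)a$. It also gives
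\begin{equation}
H(Y^+|W^+)\le\E\dim U'+C_1(44\Delta+2a)\le h+11\Delta+C_1(44\Delta+2a).\qedhere
\end{equation}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropic}}

Put $a=I(X;Y)$. If $a>\eta d/(4C_2)$, take $V=\operatorname{span}\{X\}$. Then $I(X;V)\le d\le4C_2a/\eta$, and $\E\dim V\le H(Y)$ by Eq.~\eqref{eq:onebit}.

Otherwise, apply Lemma~\ref{lem:round} for $j=0,1,2,\ldots$, with the bound $2^{-j}a$ and with $r_j=\lceil(12C_2/\eta)^2(3/2)^j\rceil$. Since $\sum_j(2/3)^{j/2}<6$, the triple obtained after $j$ rounds satisfies
\begin{align}
I(X;Y_j|W_j)&\le2^{-j}a,\nonumber\\
H(Y_j|W_j)&\le H(Y)+\eta d/2+2C_2a\le H(Y)+\eta d,\nonumber\\
I(X;W_j)&\le\sum_{i\ge0}(r_i+C_2)2^{-i}a\le C\eta^{-2}a .
\end{align}

The laws of symmetric pairs form a compact subset of a finite-dimensional simplex. The conditional law of $(X,Y_j)$ given $W_j$ is a random point of this set. Along a subsequence, it converges in distribution to a random point $\nu$. Entropies and marginals are continuous functions on the simplex. So the average of the $X$-marginal of $\nu$ is the law of $X$, and
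\begin{equation}
\E\, I_\nu(X;Y)=0,\qquad \E H_\nu(Y)\le H(Y)+\eta d,\qquad H(X)-\E H_\nu(X)\le C\eta^{-2}a .
\end{equation}

Let $V$ be the span of the support of $X$ under $\nu$. For almost every $\nu$, the variables $X$ and $Y$ are independent. Symmetry then makes the law of $Y$ invariant under $V$, so $\dim V\le H_\nu(Y)$. Draw $\nu$, and then draw $X$ from it. We have $X\in V$ and $I(X;V)\le H(X)-\E H_\nu(X)$, as required. \qed

\section{Proof of Theorem~\ref{thm:inverse}}\label{sec:B}

Put $\gamma=\log(1/\theta)\ge1$. If $h+\eta d\ge d$, take the whole space. If $\gamma\ge\eta d/100$, take the span of a most likely point, which has measure at least $2^{-d}\ge\theta^{100/\eta}$. In the remaining case, choose an even integer $T$ with
\begin{equation}
\frac{\eta d}{20\gamma}\le T\le\frac{\eta d}{10\gamma}.
\end{equation}

The function $g$ is a convex combination of characters. Because $T$ is even, Jensen's inequality applied to this combination gives
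\begin{equation}
\zeta:=\sum_{x_1,\ldots,x_T}\mu(x_1)\cdots\mu(x_T)\,g(x_1+\cdots+x_T)\ge(\E_\mu g)^T\ge2^{-T\gamma}.
\end{equation}
Let $(X_1,\ldots,X_T)$ have the law $\pi$ obtained by dividing the summand by $\zeta$. Let $\Sigma_t=X_1+\cdots+X_t$. By Gibbs' inequality and the definition of $\pi$,
\begin{equation}
H(\Sigma_T)\le h-\E\log g(\Sigma_T),\qquad D(\pi\|\mu^{\otimes T})\le T\gamma+\E\log g(\Sigma_T)\le T\gamma .
\end{equation}
We have $D(\pi\|\mu^{\otimes T})=\kappa+T\,D(\mu'\|\mu)$, where $\kappa$ is the total correlation of $\pi$ and $\mu'$ is its common marginal. Hence $\kappa\le T\gamma$ and $D(\mu'\|\mu)\le\gamma$. By (E3), $H(\Sigma_t)\le h+T\gamma$ for every $t$.

Next, $\sum_tI(X_t;\Sigma_{t-1})\le\kappa$, and $I(X_t;\Sigma_t)=H(\Sigma_t)-H(\Sigma_{t-1})+I(X_t;\Sigma_{t-1})$. So some $t$ satisfies
\begin{equation}
\tfrac12\big[I(X_t;\Sigma_{t-1})+I(X_t;\Sigma_t)\big]\le\frac{2\kappa+d}{2T}\le\frac{11\gamma}{\eta}.
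\end{equation}
Apply (E4) with $X=X_t$ and $R=\Sigma_{t-1}$. We obtain a symmetric pair with $I(X;Y)\le11\gamma/\eta$ and $H(Y)\le h+T\gamma+1\le h+\eta d/4$.

Theorem~\ref{thm:entropic}, used with $\eta/4$, now gives a random $V\ni X$ with $\E\dim V\le h+\eta d/2$. The law of $X$ given $V$ is supported on $V$, so its relative entropy to $\mu$ is at least $\log(1/\mu(V))$. Averaging gives
\begin{equation}
\E\log\frac1{\mu(V)}\le D(\mu'\|\mu)+I(X;V)\le C\gamma/\eta^3 .
\end{equation}
By Markov's inequality, the event $\dim V\le h+\eta d$ has probability at least $\eta/2$. Since $\log(1/\mu(V))\ge0$, some $V$ in this event has $\log(1/\mu(V))\le2C\gamma/\eta^4$. \qed

\section{Proof of Theorem~\ref{thm:cover}}\label{sec:C}

We omit the identity on the ancilla. The first step is to attach a positive definite function to each subspace.

\begin{lemma}\label{lem:g}
Let $\sigma$ have rank at most $2^k$, and let $V$ be a subspace with $q(V)=r$. There is a positive definite function $g:V/\rad V\to[0,1]$ with $g(0)=1$ and $\sum g\le2^{r+k}$, such that $g(x)\ge F_x(\sigma)^2$ for all $x\in V$.
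\end{lemma}

\begin{proof}
For a state $\omega$, put $A_x(\omega)=\tr(\sqrt\omega P_x\sqrt\omega P_x)\in[0,1]$. Conjugation by $P_x$ is an orthogonal representation of $\F_2^{2n}$ on Hermitian matrices, and $\sqrt\omega$ is a unit vector there. So $x\mapsto A_x(\omega)$ is positive definite and equals $1$ at $x=0$. With $\omega'=P_x\omega P_x$, H\"older's inequality gives
\begin{equation}
F_x(\omega)=\|\omega^{1/2}\omega'^{1/2}\|_1\le\|\omega^{1/4}\|_4\,\|\omega^{1/4}\omega'^{1/4}\|_2\,\|\omega'^{1/4}\|_4=\sqrt{A_x(\omega)} .
\end{equation}

Measure the commuting strings of $\rad V$ on $\sigma$. Let outcome $y$ have probability $p_y$ and leave the state $\sigma_y$, whose rank is at most $2^k$. For $x\in V$, define $g(x)=\sum_yp_yA_x(\sigma_y)$. The strings of $\rad V$ act as scalars on the support of $\sigma_y$, so $g$ descends to $V/\rad V$.

For $x\in V$, the measurement commutes with $P_x$. Monotonicity of the fidelity therefore gives
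\begin{equation}
F_x(\sigma)\le\sum\nolimits_yp_yF_x(\sigma_y)\le\sqrt{g(x)} .
\end{equation}

Finally, let $V_0$ be a complement of $\rad V$ in $V$. After a Clifford unitary, its strings are, up to signs, all Pauli strings on $r$ qubits. Let $\tr_r$ be the partial trace over those qubits. The Pauli twirl gives
\begin{equation}
\sum_{x\in V_0}A_x(\sigma_y)=2^r\big\|\tr_r\sqrt{\sigma_y}\big\|_2^2\le2^r\big(\tr\sqrt{\sigma_y}\big)^2\le2^{r+k}.\qedhere
\end{equation}
\end{proof}

Let $\mu$ be any distribution on $\{x:F_x(\sigma)\ge\theta\}$. Start from $V=\F_2^{2n}$. As long as $r=q(V)\ge k+s$, condition $\mu$ on $V$ and project it to $V/\rad V\cong\F_2^{2r}$. Apply Theorem~\ref{thm:inverse} to the function of Lemma~\ref{lem:g}, with threshold $\theta^2$ and with
\begin{equation}
d=2r,\qquad h=r+k,\qquad\eta=\frac{r-k}{4r}.
\end{equation}
The resulting subspace has dimension at most $r+k+(r-k)/2$. Its preimage $V'\subseteq V$ therefore satisfies
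\begin{equation}
q(V')-k\le\tfrac34(r-k),\qquad\frac{\mu(V')}{\mu(V)}\ge\theta^{\,C(1+k/(r-k))^4}.
\end{equation}
Replace $V$ by $V'$ and repeat.

The values $z=r-k$ at which a step is taken lie in $[s,n]$, and each is at most $3/4$ of the previous one. So there are $O(\log(2n/s))$ steps, and
\begin{equation}
\sum_z(1+k/z)^4\le8\sum_z\big[1+(k/z)^4\big]=O\big(\log(2n/s)+(k/s)^4\big).
\end{equation}
Thus every $\mu$ gives mass at least $\theta^{C[\log(2n/s)+(k/s)^4]}$ to some subspace with $q(V)\le k+s-1$. The minimax theorem provides a single distribution over such subspaces that covers each $x$ with this probability. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:D}

\subsection{From a protocol to a cover}

We use a hybrid argument and, as in Refs.~\cite{CCHL,CGY}, compare the states
\begin{equation}
\rho_0=\id/2^n,\qquad\rho_i=(\id+S_i)/2^n .
\end{equation}
The estimate of $|\langle S_i\rangle|$ exceeds $1/2$ with probability at least $2/3$ on $\rho_i$, and with probability at most $1/3$ on $\rho_0$. So the two output distributions have $\ell_1$ distance at least $2/3$.

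For $t=0,\ldots,N$, let the $t$-th hybrid use $\rho_0$ for the first $t$ copies and $\rho_i$ for the rest. Hybrids $t-1$ and $t$ agree before copy $t$. At that point, the classical history $y$ has a probability $p_y$ and the memory is in a state $\omega_y$. Neither depends on $i$.

Let $K_{y,o}$ be the Kraus operators of the next instrument. They map the copy and the memory into a space of dimension $2^k$. Later operations cannot increase the trace norm. By the triangle inequality, the two hybrids therefore have distance at most
\begin{equation}\label{eq:hybrid}
\sum_{y,o}p_y\big\|L_{y,o}(S_i\otimes\id)L_{y,o}^\dagger\big\|_1,\qquad L_{y,o}=2^{-n/2}K_{y,o}(\id\otimes\sqrt{\omega_y}).
\end{equation}
Write $L_{y,o}^\dagger L_{y,o}=\lambda_{y,o}\sigma_{y,o}$ with $\sigma_{y,o}$ a state. Then $\sum_o\lambda_{y,o}=1$, and $\sigma_{y,o}$ has rank at most $2^k$. Let $S_i=P_{x_i}$. By the polar decomposition of $L_{y,o}$, the sum in Eq.~\eqref{eq:hybrid} equals $\sum_{y,o}p_y\lambda_{y,o}F_{x_i}(\sigma_{y,o})$.

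Averaging over $t$ gives one random state $\sigma$ of rank at most $2^k$ such that
\begin{equation}
\E F_{x_i}(\sigma)\ge\frac2{3N}\qquad\text{for every }i .
\end{equation}
Put $\theta=1/(3N)$. Since $F_{x_i}\le1$, we have $\Pr[F_{x_i}(\sigma)\ge\theta]\ge\theta$.

Draw $\sigma$, and then draw $V$ from Theorem~\ref{thm:cover}. The set $\{i:x_i\in V\}$ is $(k+s-1)$-compressible. It contains each vertex with probability at least $\theta^{1+C[\log(2n/s)+(k/s)^4]}$. Dividing its distribution by this number gives a fractional cover. This proves Eq.~\eqref{eq:main} after enlarging $C$.

For Eq.~\eqref{eq:poly}, take $s=\min\{n,\lfloor\eta n\rfloor+1\}$. Then $s\ge\eta n$, so $\log(2n/s)+(k/s)^4\le2/\eta^4$.

\subsection{From a cover to a protocol}

We may assume $\ell\le n$. Sample $\lceil\chi_f^{(\ell)}(1+\ln v)\rceil$ sets independently from a normalized optimal fractional cover. The expected number of uncovered vertices is below one, so an ordinary cover of this size exists.

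Fix a set $U$ of this cover and its Clifford unitary, under which $S_i$ becomes $\pm\bar S_i\otimes Z_i$ for $i\in U$. Compress two successive copies by measuring the last $n-\ell$ qubits of each. A Bell measurement on the two remaining registers determines every $\bar S_i\otimes\bar S_i$. Multiplying by the two measured values of $Z_i$ gives a sign with mean $\langle S_i\rangle_\rho^2$. By Hoeffding's inequality, $O(\epsilon^{-4}\log v)$ pairs per set determine all these means within $\epsilon^2$. Taking square roots gives all $|\langle S_i\rangle_\rho|$ within $\epsilon$.

For the signs, let $\rho_U$ be the state obtained by applying the Clifford unitary, dephasing the last $n-\ell$ qubits, and undoing the unitary. It has the same expectation values as $\rho$ on $U$. One copy of it can be stored in $\ell$ qubits and a classical string.

For any list of at most $v$ Pauli strings, $O(\epsilon^{-4}\log v)$ adaptive measurements on at most two copies at a time estimate all expectation values within $\epsilon$, with probability at least $2/3$~\cite[Thm.~6]{KGKB}; see also Ref.~\cite{CGY}. These measurements use auxiliary states that need not be stabilizer states. Run this protocol $O(\log v)$ times on each $\rho_U$, and take medians. \qed

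\section{Memoryless measurements}\label{sec:E}

\subsection{Proof of Theorem~\ref{thm:beta}}

A common eigenvector of an independent set shows that the maximum is at least $\alpha(G,w)$. For the converse, discard the vertices of weight zero. Let $p_0=C\log(2n)$ be the exponent in Theorem~\ref{thm:cover} for $k=0$ and $s=1$, and take $p\ge\max\{5,2p_0+1\}$. By convexity, the maximum is attained at a pure state $\psi$. Put $a_i=|\langle\psi|S_i|\psi\rangle|$.

We first show that no $a_j$ lies in $(1/2,1)$. If one does, there are unit eigenvectors $\psi_\pm$ of $S_j$, with eigenvalues $\pm1$, such that $\psi$ lies on the curve
\begin{equation}
\psi_z=\sqrt{(1+z)/2}\;\psi_++\sqrt{(1-z)/2}\;\psi_-
\end{equation}
at a point with $1/2<|z|<1$. A string that commutes with $S_j$ has an expectation value affine in $z$, so its term in the objective is convex. A string that anticommutes with $S_j$ contributes a nonnegative multiple of $(1-z^2)^{p/2}$. The second derivative of this function is
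\begin{equation}
p(1-z^2)^{p/2-2}\big[(p-1)z^2-1\big],
\end{equation}
which is positive for $1/2<|z|<1$. The term $w_j|z|^p$ is strictly convex. So the objective is strictly convex along the curve near $\psi$, which contradicts maximality.

Let $U_0=\{i:a_i=1\}$, and let $U_j=\{i:2^{-j-1}<a_i\le2^{-j}\}$ for $j\ge1$. Let $\alpha'$ be the largest weight of an independent set contained in one of the $U_j$ with $j\geq1$. Theorem~\ref{thm:cover}, with $\theta=2^{-j-1}$, gives $w(U_j)\le2^{(j+1)p_0}\alpha'$. Hence
\begin{equation}
\sum_iw_ia_i^p\le w(U_0)+\alpha'\sum_{j\ge1}2^{(j+1)p_0-jp}\le w(U_0)+\alpha' .
\end{equation}
Every string in $U_0$ has $\psi$ as an eigenvector, so it commutes with every string that has $a_i>0$. Therefore $w(U_0)+\alpha'\le\alpha(G,w)$.

The last statement of the theorem follows because $\stab(G)$ consists of the nonnegative vectors $u$ with $\sum_iw_iu_i\le\alpha(G,w)$ for all $w\ge0$. \qed

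\subsection{Proof of Corollary~\ref{cor:block}}

Write $S_i=\bigotimes_jS_{i,j}$ and $\rho=\bigotimes_j\rho_j$ across the blocks, and let $G_j$ be the frustration graph on block $j$. Take $p=C\log(2m)\ge2$. By Theorem~\ref{thm:beta}, there is a random independent set of $G_j$ that contains $i$ with probability $|\langle S_{i,j}\rangle_{\rho_j}|^p$.

Draw these sets independently for the different blocks. Their intersection is independent in $G^{(\tau)}$, and it contains $i$ with probability $|\langle S_i\rangle_\rho|^p$. For every probability vector $w$, it follows that
\begin{equation}
\alpha(G^{(\tau)},w)\ge\sum\nolimits_iw_i|\langle S_i\rangle_\rho|^p\ge\Big(\sum\nolimits_iw_i\langle S_i\rangle_\rho^2\Big)^{p/2}.
\end{equation}
Maximizing over $\rho$ and then minimizing over $w$ gives $1/\chi_f(G^{(\tau)})\ge\delta_\tau^{p/2}$. The upper bound $1/\chi_f(G^{(\tau)})\le\delta_\tau$ is from Ref.~\cite{Source}. \qed

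\subsection{Proof of Corollary~\ref{cor:magic}}

The case $\eta=1$ is the upper bound of Ref.~\cite{CGY}, so let $\ell=\lfloor\eta n\rfloor<n$. By the minimax theorem, there is a random pure state $\psi$ with $\E\langle S_i\rangle_\psi^2\ge\delta$ for all $i$. For each $i$, the event $\langle S_i\rangle_\psi^2\ge\delta/4$ has probability at least $3\delta/4$.

Given $\psi$, draw $V$ from Theorem~\ref{thm:cover} with $k=0$, $s=\ell+1$ and $\theta=\sqrt\delta/2$. Apply the Clifford unitary of $V$ to $\psi$, measure the last $n-\ell$ qubits, and undo the unitary. Call the resulting state $\phi$. For strings in $V$, this preserves the expectation value on average, so it cannot decrease its mean square. Therefore
\begin{equation}
u_i:=\E\langle S_i\rangle_\phi^2\ge(\delta/4)^{C\log(2/\eta)}\qquad\text{for every }i .
\end{equation}

As in Refs.~\cite{CGY,Source}, draw a description of $\phi$ and measure $\rho$ with the POVM $\{P_x|\phi\rangle\langle\phi|P_x/2^n\}_x$. In the frame of the Clifford unitary, this is a general measurement on $\ell$ qubits and a computational-basis measurement on the rest. On outcome $x$, record $\langle\phi|P_xS_iP_x|\phi\rangle/u_i$. By the Pauli twirl, this estimator has mean $\langle S_i\rangle_\rho$ and second moment $1/u_i$. A median of means gives the stated number of copies. \qed

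\begin{thebibliography}{99}
\bibitem{Aaronson} S. Aaronson, Shadow tomography of quantum states, STOC (2018).
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Information-theoretic bounds on quantum advantage in machine learning, Phys. Rev. Lett. \textbf{126}, 190505 (2021).
\bibitem{CGY} S. Chen, W. Gong, and Q. Ye, Optimal tradeoffs for estimating Pauli observables, FOCS (2024), arXiv:2404.19105.
\bibitem{KGKB} R. King, D. Gosset, R. Kothari, and R. Babbush, Triply efficient shadow tomography, PRX Quantum \textbf{6}, 010336 (2025), arXiv:2404.19211.
\bibitem{CCHL} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, FOCS (2021).
\bibitem{Source} Z.-P. Xu, Q. Ye, J. Wang, G. Ko{\ss}mann, A. Winter, and R. Schwonnek, Optimal strategies for shadow tomography with limited resources, arXiv:2608.08429.
\bibitem{XSW} Z.-P. Xu, R. Schwonnek, and A. Winter, Bounding the joint numerical range of Pauli strings by graph parameters, PRX Quantum \textbf{5}, 020318 (2024).
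\bibitem{Perfect} Z.-P. Xu, J. Wang, Q. Ye, G. Ko{\ss}mann, R. Schwonnek, and A. Winter, Simultaneous variances of Pauli strings, weighted independence numbers, and a new kind of perfection of graphs, arXiv:2511.13531.
\bibitem{LAIF} S. Senge, LAIF: Autoresearch for the rest of us, arXiv:2612.01141, Sec.~10.30.39.
\bibitem{SLH} J. Stempin, S. Llorens, and F. Huber, Counterexamples to the fractional coloring conjecture for triply efficient shadow tomography, arXiv:2608.20113.
\bibitem{TaoShen} Y. Tao and H. Shen, Structural lower bounds for quantum property estimation with persistent memory, arXiv:2611.05792.
\bibitem{LowWeight} Linear quantum memory for low-weight Pauli estimation, arXiv:2612.50492.
\bibitem{SY} I. D. Shkredov and S. Yekhanin, Sets with large additive energy and symmetric sets, J. Combin. Theory Ser. A \textbf{118}, 1086 (2011).
\bibitem{GGMT} W. T. Gowers, B. Green, F. Manners, and T. Tao, On a conjecture of Marton, Ann. of Math. \textbf{201}, 515 (2025).
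\bibitem{ABD} S. Arunachalam, S. Bravyi, and A. Dutt, A note on polynomial-time tolerant testing stabilizer states, preprint (2024).
\bibitem{BDH} Z. Bao, P. van Dordrecht, and J. Helsen, Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation, STOC (2025).
\bibitem{MT} S. Mehraban and M. Tahmasbi, Improved bounds for testing low stabilizer complexity states, STOC (2025).
\bibitem{Li} D. Li, The one and the many: Polynomial-time shadow tomography, arXiv:2612.32995.
\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, SODA (2012).
\bibitem{BH} F. G. S. L. Brand\~ao and A. W. Harrow, Quantum de Finetti theorems under local measurements with applications, STOC (2013).
\bibitem{KV} V. A. Kaimanovich and A. M. Vershik, Random walks on discrete groups: Boundary and entropy, Ann. Probab. \textbf{11}, 457 (1983).
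\bibitem{Arikan} E. Ar{\i}kan, Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels, IEEE Trans. Inf. Theory \textbf{55}, 3051 (2009).
\end{thebibliography}

\end{document}
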